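# The critical cost rate for a risk-sensitive cash flow problem with unbounded transition rates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how fast the cost rate of a finite-horizon risk-sensitive continuous-time Markov decision process may grow. For a cash flow model with Gaussian jumps and jump rate at most $M(1+x^2)$, Guo and Zhang (2019) allow costs of order $\ln|x|$. We show that, for a positive risk parameter, the threshold is $k(\ln|x|-\ln\ln|x|+b_*)^2$, with explicit constants $k$ and $b_*$. If $b_*$ is replaced by a smaller number, then under compactness-continuity conditions the value is finite and an optimal Markov policy exists. If it is replaced by a larger number and the jump rate equals $M(1+x^2)$, then every policy has infinite cost. For jump rates bounded by any power $|x|^\alpha$, $\alpha\ge0$, we find the worst-case critical growth and its leading constant. The existence results follow from an integral test for processes on Borel spaces, which is sharp under matching lower bounds.

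**Keywords** Continuous-time Markov decision process · Finite horizon risk-sensitive criterion · Unbounded transition/cost rates · Critical cost rate · Optimal policy

## 1 Introduction

The risk-sensitive criterion for continuous-time Markov decision processes (CTMDPs) is an exponential moment of the total cost, so rare excursions can make it infinite under every policy. On a finite horizon $T$, bounded costs were treated by Ghosh and Saha (2014) and Wei (2016). Guo and Zhang (2019) admit unbounded costs on Borel spaces provided that $\delta|c|\le\frac1{2T}\ln V_0+C$, where $\delta>0$ is the risk parameter and $V_0$ is a Lyapunov function. Guo et al. (2019) use a similar bound for denumerable states, and Zhang et al. (2021) use a stronger one for games. For nonnegative costs, Guo and Zhang (2020) obtain optimal policies without a Lyapunov function, but do not determine when the value is finite.

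Guo and Zhang (2019) illustrate their theory with a cash flow model. Its jumps are $N(0,\sigma^2)$, its jump rate is at most $M(1+x^2)$, and the permitted costs satisfy $\delta|c|\le T^{-1}\ln|x|+C$ for large $|x|$. To our knowledge, the true range of costs for this model has not been determined. We determine it in three steps.

First, for CTMDPs on Borel spaces, we replace the logarithmic bound by an integral test on the primitive data (Theorem 4.1). Under matching lower bounds, every policy has infinite cost beyond the horizon given by the test (Theorem 4.2).

Second, we treat cash flows with jump rate asymptotically at most $M|x|^\alpha$ (Theorem 5.1). The worst-case critical growth is $|x|\sqrt{\ln|x|}$ for $\alpha<1$, $|x|^{2-\alpha}$ for $1\le\alpha<2$, $\ln^2|x|$ for $\alpha=2$, and $\ln|x|$ for $\alpha>2$. We obtain the leading constant in each case.

Finally, our main result (Theorem 6.1) shows that for the rate $M(1+x^2)$ the threshold for $\delta c$ is

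$$\frac{\pi^2}{8M\sigma^2T^2}\big(\ln|x|-\ln\ln|x|+b_*\big)^2,$$

with $b_*$ given in Eq. 6.1. Every smaller shift gives finite cost, and every larger shift gives infinite cost. This locates the threshold to within $\varepsilon\ln|x|$ for each $\varepsilon>0$, an arbitrarily small fraction of the whole cost previously allowed. We do not decide the shift $b_*$ itself. No choice of $V_0$ brings such costs within the earlier conditions (Remark 6.1).

Several ingredients have precedents. Our integral has the form of the moment explosion time of an uncontrolled affine process (Keller-Ressel 2011, Theorem 4.1). Time-dependent barriers are standard for Bellman equations with quadratic growth (Da Lio and Ley 2006). The constant $\pi^2/8$ is the one for quadratic Brownian functionals (Cameron and Martin 1945). The scale $|x|\sqrt{\ln|x|}$ occurs in Brändle et al. (2011), for initial data of the nonlocal heat equation with constant rate. These works do not give the term $\ln\ln|x|$ or the constant $b_*$, which depend on an initial part of the excursion where jumps cannot be approximated by a diffusion.

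Section 2 states the problems and Section 3 proves a comparison lemma. Section 4 gives the general results. Sections 5 and 6 treat the cash flow model.

## 2 The optimal control problems

**Notation** The letters $C$ and $\eta$ denote positive constants that may change from line to line. Policies are written $\zeta$, so that $\pi$ is the usual number. For real $x$, put $\langle x\rangle:=\max\{|x|,e\}$ and $\ell(x):=\ln\langle x\rangle\ge1$.

The model is $\{S,A,(A(x),x\in S),c(x,a),q(dy|x,a)\}$. Here $S$ and $A$ are Borel spaces. The set $K:=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map. The cost rate $c$ is real-valued and Borel. The transition rates $q$ form a conservative, stable Borel kernel, and $q(x,a):=-q(\{x\}|x,a)$.

Let $x_t$ be the canonical jump process, with jump moments $T_n\uparrow T_\infty$ and natural filtration $\{\mathcal F_t\}$. A *policy* is a predictable kernel $\zeta(da|\omega,t)$ concentrated on $A(x_{t-})$. It is *deterministic Markov* if it is the Dirac measure at $f(t,x_{t-})$ for a Borel map $f$. A policy and an initial state determine a law $\mathbb P^\zeta_x$ under which jumps to $y\neq x_{t-}$ have compensator $\int_Aq(dy|x_{t-},a)\zeta(da|\omega,t)\,dt$ (Jacod 1975).

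Fix $\delta>0$ and define

$$\Gamma_t:=e^{\delta\int_0^t\int_Ac(x_v,a)\zeta(da|\omega,v)dv},\qquad J(\zeta,T,x):=\mathbb E^\zeta_x\Gamma_T,\qquad J_*(T,x):=\inf_\zeta J(\zeta,T,x).$$

A policy is *optimal* for the horizon $T$ if it attains $J_*(T,x)$ for all $x$. Put $\mathcal L^av(x):=\delta c(x,a)v(x)+\int_Sv(y)q(dy|x,a)$. In terms of the remaining time $s$, the optimality equation is

$$\varphi(s,x)=1+\int_0^s\inf_{a\in A(x)}\mathcal L^a\varphi(r,x)\,dr.\tag{2.1}$$

**Example 2.1** (Cash flow; Guo et al. 2015, Guo and Zhang 2019) Let $S=\mathbb R$ and $Z\sim N(0,\sigma^2)$ with $\sigma>0$, and let

$$q(E|x,a):=\lambda(x,a)\big[\mathbb P(x+Z\in E)-I_E(x)\big].$$

We always assume that $A(x)$ is compact, and that $\lambda\ge0$ and $c$ are Borel, continuous in $a$, and bounded when $x$ is bounded. For a function $v$ we write $\Delta v(x):=v(x+Z)-v(x)$.

## 3 Preliminaries

For a Borel function $g\ge1$ on $S$, let $S_n:=\{g\le n\}$ and

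$$h(\theta,x,a):=e^{-\theta g(x)}\int_Se^{\theta g(y)}q(dy|x,a).$$

This function is convex in $\theta\ge0$ and vanishes at $\theta=0$.

**Assumption 3.1** There exist $g$ and $\Theta\in(0,\infty]$ such that

(i) $q(x,a)$ and $|c(x,a)|$ are bounded for $x\in S_n$, for each $n$;

(ii) $h(\theta,x,a)\le C_\theta g(x)$ on $K$, for each $\theta\in(0,\Theta)$;

(iii) $c(x,a)\le Cg(x)$ on $K$.

Call a Borel function $\varphi$ on $[0,T]\times S$ *admissible* if $\varphi(s,x)=\varphi(0,x)+\int_0^s\varphi'(r,x)dr$ with $\varphi'$ Borel, and if $\varphi$, $\varphi'$ and $\int|\varphi(s,y)||q|(dy|x,a)$ are bounded for $x\in S_n$, for each $n$. Let $\mathbb B_T$ consist of the admissible functions with $|\varphi|\le Ce^{\theta g}$ for some $\theta\in(0,\Theta)$. A Borel solution of Eq. 2.1 with this growth is automatically admissible.

Given a policy and an admissible $\varphi$ on $[0,T-t_0]\times S$, put $\tau_n:=\inf\{t:x_t\notin S_n\}$ and, for $t\in[t_0,T]$,

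$$Y_t:=\Gamma_t\varphi(T-t,x_t),\qquad\mathcal D_t:=\int_A\mathcal L^a\varphi(T-t,x_t)\zeta(da|\omega,t)-\varphi'(T-t,x_t).$$

**Lemma 3.1** *Under Assumption 3.1, the following assertions hold for every policy.*

(a) *For $t_1\in[t_0,T]$, on the event $\{\tau_n>t_1\}$, the process $Y_{t\wedge\tau_n}-\int_{t_1}^{t\wedge\tau_n}\Gamma_v\mathcal D_vdv$ is a martingale on $[t_1,T]$.*

(b) *Almost surely, $\tau_n\uparrow\infty$ and $T_\infty=\infty$.*

*Proof* (a) The rates are bounded on $S_n$, so there are finitely many jumps up to $T\wedge\tau_n$. Apply the product rule between jumps and compensate the sum over jumps. Admissibility and Assumption 3.1(i) make every term integrable.

(b) Since $e^u-1\ge u$, Assumption 3.1(ii) gives $\int g(y)q(dy|x,a)\le Cg(x)$. Part (a) with zero cost and Gronwall's inequality yield $\mathbb E^\zeta_xg(x_{t\wedge\tau_n})\le e^{Ct}g(x)$. Hence $\mathbb P^\zeta_x(\tau_n\le t)\le e^{Ct}g(x)/n$. □

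**Lemma 3.2** *Under Assumption 3.1, let $\varphi\in\mathbb B_{T-t_0}$. Inequalities for $\mathcal D_t$ are understood almost surely, for a.e. $t$.*

(a) *Let $t_0=0$ and $\varphi\ge0$. If $\mathcal D_t\le0$ before a stopping time $\tau\le T$, then $\mathbb E^\zeta_xY_\tau\le\varphi(T,x)$.*

(b) *If $\varphi(0,\cdot)\ge0$ and $\mathcal D_t\ge0$ on $[t_0,T]$, then $\mathbb E^\zeta_x[Y_T|\mathcal F_{t_0}]\ge Y_{t_0}$. Equality holds if $\mathcal D_t=0$.*

*Proof* Part (a) follows from Lemma 3.1, optional stopping and Fatou's lemma.

(b) Let $|\varphi|\le Ce^{\theta g}$, and choose $p>1$ and $\theta_1$ with $p\theta<\theta_1<\Theta$. By convexity and Assumption 3.1, there is $L>0$ such that $p\delta c+h(\theta',\cdot,\cdot)\le Lg$ for all $\theta'\in[0,\theta_1]$. Take $[t_1,t_2]\subset[t_0,T]$ with $L(t_2-t_1)\le\theta_1-p\theta$, and set

$$W_t:=\Gamma_t^p\exp\{(\theta_1-L(t-t_1))g(x_t)\},\qquad t\in[t_1,t_2].$$

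Then $|Y_t|^p\le CW_t$. On $\{\tau_m>t_1\}$ the variable $W_{t_1}$ is bounded. On the same event, $W_{t\wedge\tau_n}$ is a supermartingale for $n\ge m$, by Lemma 3.1(a) with cost $pc$. Thus the variables $Y_{t_2\wedge\tau_n}I_{\{\tau_m>t_1\}}$ are bounded in $L^p$.

Letting $n\to\infty$ in Lemma 3.1(a) gives $\mathbb E^\zeta_x[Y_{t_2}|\mathcal F_{t_1}]\ge Y_{t_1}$ on each event $\{\tau_m>t_1\}$, and hence almost surely. Equality holds if $\mathcal D=0$. Now divide $[t_0,T]$ into finitely many such intervals and argue backwards from $Y_T\ge0$. □

## 4 The existence of optimal Markov policies

**Assumption 4.1** For each $x$, the set $A(x)$ is compact. The functions $c(x,a)$ and $q(E|x,a)$ are continuous in $a$, for every Borel set $E$.

Let $G(\theta,x):=\inf_{a\in A(x)}[\delta c(x,a)+h(\theta,x,a)]$. For a continuous function $F:[0,\Theta)\to(0,\infty)$, put

$$T_F^*:=\int_0^\Theta\frac{d\theta}{F(\theta)}.$$

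Let $\vartheta:[0,T^*_F)\to[0,\Theta)$ solve $\vartheta'=F(\vartheta)$ with $\vartheta(0)=0$. We use two conditions:

$$G(\theta,x)\le(1+\varepsilon)F(\theta)g(x)+C,\tag{4.1}$$

$$G(\theta,x)\ge(1-\varepsilon)F(\theta)g(x)-C.\tag{4.2}$$

Each means that, for every $\varepsilon\in(0,1)$ and $\theta_1<\Theta$, some $C$ makes the inequality true on $[0,\theta_1]\times S$.

**Theorem 4.1** *Under Assumptions 3.1 and 4.1 and condition (4.1), the following assertions hold.*

(a) *If $T<T^*_F$, then $J_*$ is the unique solution of Eq. 2.1 in $\mathbb B_T$, and an optimal deterministic Markov policy exists.*

(b) *If $T=T^*_F<\infty$, an optimal deterministic Markov policy still exists, although its cost may be infinite.*

*Proof* Let $|v|\le Ce^{\theta g}$ with $\theta<\Theta$. Then $\mathcal L^av(x)$ is continuous in $a$. For bounded $v$ this follows from Assumption 4.1, and Assumption 3.1(ii) with a larger exponent controls the tails uniformly in $a$. We also use the following selection theorem (Brown and Purves 1973). A Borel function on a Borel set with nonempty compact sections, continuous on each section, has a Borel minimizer.

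(a) Choose $\Lambda(x)\ge q(x,a)+\delta|c(x,a)|$, constant on each $S_n\setminus S_{n-1}$. The operator

$$\mathcal T\varphi(s,x):=e^{-\Lambda(x)s}+\int_0^se^{-\Lambda(x)(s-r)}\inf_{a\in A(x)}\big[\Lambda(x)\varphi(r,x)+\mathcal L^a\varphi(r,x)\big]dr$$

is monotone. Take $\varepsilon$ with $(1+\varepsilon)T<T^*_F$. By Eq. 4.1, for a suitable $C$ the function

$$\bar\varphi(s,x):=\exp\{\vartheta((1+\varepsilon)s)g(x)+Cs\}$$

satisfies $\bar\varphi'\ge\inf_a\mathcal L^a\bar\varphi$. Hence $\mathcal T\bar\varphi\le\bar\varphi$, and $\mathcal T^n0$ increases to some $\varphi\le\bar\varphi$. Dini's theorem on $A(x)$ and monotone convergence give $\varphi=\mathcal T\varphi$, which is Eq. 2.1.

Now let $\varphi\in\mathbb B_T$ be any solution, and let $a^*(s,x)$ be a Borel minimizer in Eq. 2.1. Lemma 3.2(b) gives $J(\zeta,s,x)\ge\varphi(s,x)$ for all $\zeta$ and $s\le T$. Equality holds for $f(t,x):=a^*(s-t,x)$. This proves (a).

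(b) By (a), $J_*$ solves Eq. 2.1 on $[0,T)$. Take a Borel minimizer there, and put $f(t,x):=a^*(T-t,x)$ for $0<t\le T$. For every $\zeta$, Lemma 3.2(b) with $t_0=t>0$ gives

$$e^{-\Lambda(x)t}\,\mathbb E^f_x[\Gamma_T;T_1>t]\le J_*(T-t,x)\le e^{\Lambda(x)t}\,\mathbb E^\zeta_x[\Gamma_T;T_1>t].$$

Letting $t\downarrow0$ yields $J(f,T,x)\le J(\zeta,T,x)$. □

**Theorem 4.2** *Suppose that Assumption 3.1 holds with $\Theta=\infty$ and that condition (4.2) holds. Suppose also that $G(\theta,x)\ge\eta\theta^2g(x)$ for all $x$ and all $\theta\ge\theta_0$, for some $\eta,\theta_0>0$. If $T>T^*_F$, then $J(\zeta,T,x)=\infty$ for every $\zeta$ and $x$.*

*Proof* Choose $\varepsilon$ small and $\theta_1\ge\theta_0$ large, so that $s_1:=(1-\varepsilon)^{-1}\int_0^{\theta_1}d\theta/F(\theta)$ satisfies $s_1+1/(\eta\theta_1)<T$. Fix $N>\theta_1$.

Put $\theta(s):=\vartheta((1-\varepsilon)s)$ on $[0,s_1]$. On $[s_1,T]$, let $1/\theta(s)$ decrease linearly from $1/\theta_1$ to $1/N$, so that $\theta'\le\eta\theta^2$. With $C$ from Eq. 4.2, the function $\varphi(s,x):=\exp\{\theta(s)g(x)-C(s\wedge s_1)\}$ satisfies $\varphi'\le\mathcal L^a\varphi$ for all $a$. Lemma 3.2(b) gives $J(\zeta,T,x)\ge e^{N-Cs_1}$. Let $N\to\infty$. □

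*Remark 4.1* For Borel $q$, suppose that the assumptions of Guo and Zhang (2019) hold at a horizon $T$, and let $V_1$ be their second Lyapunov function. Then Theorem 4.1 applies with $g=1+\ln V_1$, $\Theta=2$ and $F\equiv1/(4T)$. It therefore gives a finite value and an optimal policy for all horizons below $8T$.

## 5 Cash flows with polynomial jump rates

We return to Example 2.1. Given $\alpha\ge0$ and $M,k>0$, define the quantities in the following table. The last column equals $T^*_F$ for $F=k+MH_\alpha$.

| Range | $g_\alpha$ | $\Theta_\alpha$ | $H_\alpha(\theta)$ | $T^*_\alpha$ |
|---|---|---|---|---|
| $0\le\alpha<1$ | $\langle x\rangle\sqrt{\ell}$ | $\sqrt{2(1-\alpha)}/\sigma$ | $0$ | $\sqrt{2(1-\alpha)}/(\sigma k)$ |
| $\alpha=1$ | $\langle x\rangle$ | $\infty$ | $e^{\sigma^2\theta^2/2}-1$ | $\int_0^\infty(k+MH_1)^{-1}d\theta$ |
| $1<\alpha<2$ | $\langle x\rangle^{2-\alpha}$ | $\infty$ | $(2-\alpha)^2\sigma^2\theta^2/2$ | $\pi/((2-\alpha)\sigma\sqrt{2Mk})$ |
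| $\alpha=2$ | $\ell^2$ | $\infty$ | $2\sigma^2\theta^2$ | $\pi/(2\sigma\sqrt{2Mk})$ |
| $\alpha>2$ | $\ell$ | $1$ | $0$ | $1/k$ |

With $g=g_\alpha$, let $m(\theta,x):=\langle x\rangle^\alpha(\mathbb Ee^{\theta\Delta g(x)}-1)/g(x)$. This function is locally bounded, and $h=\lambda\langle x\rangle^{-\alpha}mg$.

**Lemma 5.1** *Let $0<\theta_1<\Theta_\alpha$.*

(a) *If $\alpha\le2$, then $m(\theta,x)\to H_\alpha(\theta)$ as $|x|\to\infty$, uniformly on $[0,\theta_1]$.*

(b) *If $\alpha>2$, then $m(\cdot,x)\le0$ on $[0,\theta_1]$ for large $|x|$.*

(c) *If $1\le\alpha\le2$, then $m(\theta,x)\ge\eta\theta^2-C\theta$ for all $x$ and $\theta\ge0$.*

*Proof* (a) Let $\alpha<1$. Since $|g'|\le\sqrt\ell+1$ and $\ell$ is 1-Lipschitz, we have $\Delta g\le|Z|(\sqrt{\ell(x)}+|Z|^{1/2}+1)$. Hölder's inequality gives $\mathbb Ee^{\theta\Delta g}\le C_p\langle x\rangle^{p\sigma^2\theta_1^2/2}$ for each $p>1$. For $p$ near 1 this is $o(\langle x\rangle^{1-\alpha})$. Also $m\ge-\langle x\rangle^\alpha/g\to0$.

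For $\alpha=1$, we have $|\Delta g|\le|Z|$ and $\Delta g\to\pm Z$ as $x\to\pm\infty$. Dominated convergence applies.

For $1<\alpha\le2$, the function $g$ is Lipschitz and $g'(x)\to0$. For $|y-x|\le|x|/2$ we have $g'(y)=O(|g'(x)|)$ and $g''(y)=o(g'(x)^2)$. The event $|Z|>|x|/2$ contributes $O(e^{-\eta x^2})$. Taylor's formula thus gives

$$\mathbb E\Delta g=o(g'(x)^2),\qquad\mathbb Ee^{\theta\Delta g}-1=\big(\tfrac12\sigma^2\theta^2+o(1)\big)g'(x)^2.$$

Finally, $\langle x\rangle^\alpha g'^2/g$ tends to $(2-\alpha)^2$ if $\alpha<2$, and to $4$ if $\alpha=2$.

(b) For $0<\beta<1$, Taylor's formula gives

$$\mathbb E\langle x+Z\rangle^\beta-\langle x\rangle^\beta=-\big(\tfrac12\sigma^2\beta(1-\beta)+o(1)\big)|x|^{\beta-2}.\tag{5.1}$$

Take $\beta=\theta_1$ and use convexity in $\theta$.

(c) Use $e^u-1\ge u+(u^+)^2/2$. By the estimates in (a), $\langle x\rangle^\alpha\mathbb E\Delta g/g$ is bounded. Moreover, $\langle x\rangle^\alpha\mathbb E[((\Delta g)^+)^2]/g$ is continuous and positive, with a positive limit at infinity. □

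**Theorem 5.1** *In Example 2.1, the following assertions hold.*

(a) *If*

$$\limsup_{|x|\to\infty}\sup_a\frac{\lambda(x,a)}{|x|^\alpha}\le M,\qquad\limsup_{|x|\to\infty}\sup_a\frac{\delta c(x,a)}{g_\alpha(x)}\le k,$$

*then the conclusions of Theorem 4.1 hold with $g=g_\alpha$, $\Theta=\Theta_\alpha$ and $T^*_F=T^*_\alpha$.*

(b) *Let $\alpha\le2$ and $\inf_K\lambda>0$. Suppose that the two ratios in (a) converge to $M$ and $k$, uniformly in $a$. If $T>T^*_\alpha$, then $J_*(T,\cdot)\equiv\infty$.*

(c) *For each $\alpha>2$, there is a one-action model with $M\le\lambda\le M\langle x\rangle^\alpha$ and $\delta c=k\ell$ such that $J_*(T,\cdot)\equiv\infty$ for all $T>T^*_\alpha$.*

*Proof* (a) Lemma 5.1(a,b) gives Assumption 3.1(ii) and condition (4.1). The remaining assumptions are immediate.

(b) Here $\lambda\ge\eta\langle x\rangle^\alpha$ and $c$ is bounded below. For $1\le\alpha\le2$, Lemma 5.1(a,c) verifies the hypotheses of Theorem 4.2.

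Let $\alpha<1$. Fix $x$, a policy, and $\varepsilon>0$ with $k(T-\varepsilon)>\Theta_\alpha$. Put $v:=\sigma\sqrt{2(1-\alpha)\ln n}$. Let $E_n$ be the event that exactly $n$ jumps occur in $[0,T]$, all before time $\varepsilon$ and all with sizes in $[v,v+1]$.

For large $n$, the jump rate after $i$ such jumps lies between $\eta(i\vee1)^\alpha$ and $C(nv)^\alpha$, whatever the actions. Integrating the joint density of the jump times and sizes gives

$$\mathbb P^\zeta_x(E_n)\ge\frac{(\eta\varepsilon)^n((n-1)!)^\alpha}{n!}\,\mathbb P(v\le Z\le v+1)^n\,e^{-CT(nv)^\alpha}=e^{-(2(1-\alpha)+o(1))n\ln n}.$$

On $E_n$ the final state is $(1+o(1))nv$, and so

$$\ln\Gamma_T\ge\frac{k(T-\varepsilon)}{\Theta_\alpha}\big(2(1-\alpha)+o(1)\big)n\ln n.$$

Hence $\mathbb E^\zeta_x[\Gamma_T;E_n]\to\infty$.

(c) Let $y_1:=3$, $R_i:=e^{y_i^3}$ and $y_{i+1}:=3R_i$. Put $\lambda:=M$ on $\bigcup_i[R_i,2R_i]$ and $\lambda:=M\langle x\rangle^\alpha$ elsewhere. Choose $\varepsilon>0$ with $k(T-2\varepsilon)>1$, and $\beta\in(0,1)$ with $\alpha+\beta>3$. Write $y=y_i$ and $R=R_i$ for large $i$, and set

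$$\varphi(s,x):=sx-\langle x\rangle^\beta-\varepsilon y,\qquad0\le s\le\varepsilon.$$

By Eq. 5.1, $\lambda\mathbb E\Delta\varphi\ge\eta x^{\alpha+\beta-2}\ge x=\varphi'$ on $(y,R)$.

Start from $x'\in[3y,3y+1]$, and let $\tau$ be the minimum of $\varepsilon$ and the exit time from $(y,R)$. The function $\varphi$ is negative when $s=0$ or $x\le y$. Lemma 3.1(a) with zero cost therefore gives

$$1\le\varphi(\varepsilon,x')\le\mathbb E_{x'}\varphi(\varepsilon-\tau,x_\tau)\le\varepsilon\,\mathbb E_{x'}[x_\tau;x_\tau\ge R].$$

Also $\mathbb E_{x'}[x_\tau;x_\tau>2R]\le\varepsilon MR^\alpha\mathbb E[R+Z;Z>R]\to0$. Thus $\mathbb P_{x'}(R\le x_\tau\le2R)\ge1/(4\varepsilon R)$.

From a fixed $x$, the first jump occurs before time $\varepsilon$ and lands in $[3y,3y+1]$ with probability at least $e^{-Cy^2}$. Once in $[R,2R]$, the process stays at its state for time $T$ with probability $e^{-MT}$. Therefore

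$$J_*(T,x)\ge e^{-Cy^2-MT}(4\varepsilon R)^{-1}R^{k(T-2\varepsilon)}\to\infty\quad\text{as }i\to\infty.\qquad\square$$

*Remark 5.1* Control can lengthen the horizon of finiteness. Take two actions with $\lambda=M_a\langle x\rangle^2$ and $\delta c=k_a\ell^2$, where $(k_a,2\sigma^2M_a)$ equals $(1,3)$ or $(3,1)$. Theorems 4.1 and 4.2 apply with $F=\min\{1+3\theta^2,3+\theta^2\}$, and $T^*_F=2\pi/(3\sqrt3)$. Each action used alone has infinite cost as soon as $T>\pi/(2\sqrt3)$.

## 6 The critical cost rate for quadratic jump rates

Fix $M,\sigma,T>0$, and put

$$k:=\frac{\pi^2}{8M\sigma^2T^2},\qquad j(\xi):=\sqrt{\ln(1+\xi^{-2})},\qquad\gamma:=\int_0^\infty\Big(j(\xi)-\frac1{1+\xi}\Big)d\xi,$$

$$b_*:=\gamma+\ln2-1+\frac12\ln\frac Mk+\frac{M\sigma^2T}{\pi}.\tag{6.1}$$

**Theorem 6.1** *In Example 2.1, the following assertions hold.*

(a) *Suppose that $\lambda\le M(1+x^2)$ and $\delta c\le k(\ell-\ln\ell+b)^2+C$ on $K$, with $b<b_*$. Then $\sup_\zeta J(\zeta,T,x)<\infty$ for every $x$, and an optimal deterministic Markov policy exists.*

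(b) *Suppose that $\lambda=M(1+x^2)$ and $\delta c\ge k(\ell-\ln\ell+b)^2-C$ on $K$, with $b>b_*$. Then $J(\zeta,T,x)=\infty$ for every $\zeta$ and $x$.*

Put $z:=\ell-\ln\ell+b$ and $\psi:=k(z^+)^2$. Both are nondecreasing in $|x|$, and $kz^2-\psi$ is bounded. For finiteness, it therefore suffices to consider $\delta c=\psi$. Section 3 then applies with $g=\ell^2$ and $\Theta=\infty$.

We study excursions to the level $z=R$ as $R\to\infty$. Let

$$\mu:=\tfrac12M\sigma^2,\qquad\kappa:=\sqrt{k/\mu},\qquad\rho:=R\sqrt{k/M}.$$

We will use the identities

$$kT=\frac{\kappa\pi}4,\qquad\frac1{2\kappa}=\frac{M\sigma^2T}\pi,\qquad\frac{\sqrt2}\sigma\rho=\kappa R.$$

We also use $1-\xi^{-2}\le\xi j(\xi)\le1$, and $\int_0^Dj=\ln D+\gamma+o(1)$ as $D\to\infty$.

For the upper bound we construct a barrier of WKB type. Fix $N>0$, and let $x_R>0$ solve $z(x_R)=R$. Define

$$P:=\kappa\sqrt{(R^2-(z^+)^2)^+},\qquad p(x):=\min\Big\{N,\ \frac{\sqrt2}\sigma j\Big(\frac x\rho\Big),\ \frac{P(x)+1/2}x\Big\}\quad(x>0).$$

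Put $p(0):=N$ and $\Phi(x):=\int_0^{|x|}p(y)dy$.

**Lemma 6.1** *For fixed $N$ and large $R$, the following assertions hold.*

(a) *$M(1+x^2)(\mathbb Ee^{\Delta\Phi(x)}-1)\le kR^2-\psi(x)+C\ln^2R$ for $|x|<x_R$.*

(b) *$\Phi(x_R)\ge kTR^2+\kappa R(b_*-b-\varepsilon_N)-o(R)$, where $\varepsilon_N:=\int_0^\infty(j-\sigma N/\sqrt2)^+d\xi$.*

*Proof* The function $p$ is nonincreasing, so $\Phi$ is concave on $[0,\infty)$. It is also even and $N$-Lipschitz. Put $Q:=\min\{\kappa R,P+1/2\}$, which is nonincreasing on $[0,\infty)$. The bounds on $\xi j(\xi)$ give

$$xp(x)=Q(x)+O(R^3/x^2)\qquad\text{for }x\ge R^3/2.\tag{6.2}$$

(a) By symmetry, take $x\ge0$. First let $x\le R^3$. Concavity gives $\Delta\Phi\le p(x)Z$ when $Z\ge-x$. Hence

$$\mathbb Ee^{\Delta\Phi}\le e^{\sigma^2p(x)^2/2}+\mathbb E[e^{N|Z|};Z<-x].$$

The last term is $O((1+x^2)^{-1})$. By the definition of $p$, we have $p\le N$ and $Mx^2(e^{\sigma^2p^2/2}-1)\le M\rho^2=kR^2$. So the left side of (a) is at most $kR^2+C$. This suffices, since $\psi(x)\le C\ln^2R$.

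Now let $R^3<x<x_R$, and write $Q=Q(x)$. On $\{|Z|\le x/2\}$, monotonicity and Eq. 6.2 give

$$\Delta\Phi\le Q\ln(1+Z/x)+CR^3|Z|/x^3.$$

By Taylor's formula, on this event,

$$e^{\Delta\Phi}\le1+\frac{QZ}x+\frac{Q(Q-1)Z^2}{2x^2}+\frac{CR^3}{x^3}e^{|Z|}.$$

The complementary event contributes $O(x^{-3})$ to the expectations. So the left side of (a) is at most $\mu Q(Q-1)+C$. Since $0\le Q\le P+1/2$, we have $\mu Q(Q-1)\le\mu P^2=kR^2-\psi$.

(b) On $(0,R^3]$ we have $P+1/2\ge\kappa R$, so the third term in the minimum can be dropped. Substituting $x=\rho\xi$ gives

$$\Phi(R^3)=\kappa R\Big(2\ln R+\frac12\ln\frac Mk+\gamma-\varepsilon_N\Big)+o(R).\tag{6.3}$$

On $[R^3,x_R]$ we use the variable $\ell$, which runs from $\ell_0:=3\ln R$ to $\ell_R=R+O(\ln R)$. Here $Q\ge P$, and $Q=P+1/2$ once $z\ge R^{2/3}$. By Eq. 6.2,

$$\Phi(x_R)-\Phi(R^3)\ge\kappa\int_{\ell_0}^{\ell_R}\sqrt{R^2-z^2}\,d\ell+\frac R2-o(R).\tag{6.4}$$

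Since $d\ell=dz+d\ell/\ell$, the integral is the sum of

$$\int_{\ell_0-\ln\ell_0+b}^R\sqrt{R^2-z^2}\,dz=\frac{\pi R^2}4-R(\ell_0-\ln\ell_0+b)+o(R)$$

and

$$\int_{\ell_0}^{\ell_R}\sqrt{R^2-z^2}\,\frac{d\ell}\ell=R\ln\frac R{\ell_0}-R\int_0^1\frac{1-\sqrt{1-u^2}}u\,du+o(R).$$

For the second formula, subtract $R$ from the square root, substitute $\ell=Ru$, and use dominated convergence. The last integral equals $1-\ln2$. Thus the integral in Eq. 6.4 is

$$\frac{\pi R^2}4+R(-2\ln R-b+\ln2-1)+o(R).$$

Adding Eqs. 6.3 and 6.4 proves (b). □

*Proof of Theorem 6.1(a)* Choose $N$ with $\varepsilon_N<b_*-b$, and let $\tau$ be the first time at which $|x_t|\ge x_R$. The right side of Lemma 6.1(a) is nonnegative, so that inequality remains true with $\lambda(x,a)$ in place of $M(1+x^2)$.

Apply Lemma 3.2(a) at time $\tau\wedge T$, with $\delta c$ replaced by $\psi-kR^2-C\ln^2R$. Take $\varphi=e^\Phi$, which has polynomial growth. For every policy we obtain

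$$\mathbb E^\zeta_x\Big[e^{\int_0^\tau(\psi(x_t)-kR^2)dt};\tau\le T\Big]\le e^{N|x|+CT\ln^2R-\Phi(x_R)}.$$

Take $R=\sqrt n$ with $n$ large, and let $E_n:=\{\sqrt n\le\max_{t\le T}z(x_t)<\sqrt{n+1}\}$. On $E_n$ we have $\tau\le T$ and

$$\int_0^T\psi(x_t)dt\le kT(R^2+1)+\int_0^\tau(\psi(x_t)-kR^2)dt.$$

Lemma 6.1(b) now gives $\mathbb E^\zeta_x[e^{\int_0^T\psi(x_t)dt};E_n]\le e^{N|x|-\eta\sqrt n}$ for $n\ge n_0$, uniformly in $\zeta$. These bounds are summable. Outside $\bigcup_{n\ge n_0}E_n$, the integral is at most $kTn_0$. This proves finiteness.

Finally, $T=T^*_2$ for our value of $k$. Theorems 5.1(a) and 4.1(b) therefore supply the optimal policy. □

For the lower bound, let $\lambda=M(1+x^2)$. The law of the process no longer depends on the policy. Put $U(s,x):=\mathbb E_xe^{\int_0^s\psi(x_t)dt}$.

**Lemma 6.2** *Fix $D,\varepsilon>0$. For large $R$, all $y\ge D\rho$ and all $t\in[0,T]$,*

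$$\ln U(T-t,y)\ge\kappa R(\ln D+\gamma+b-b_*)-(1+\varepsilon)^2kR^2t-C\ln R.$$

*Proof* We need two inequalities. The first is

$$M(1+x^2)(\mathbb Ee^{u\Delta\ell(x)}-1)\ge\mu u(u-1)-C\qquad(u\ge0,\ x\in\mathbb R).\tag{6.5}$$

For $u\le3$ it follows from $e^v-1\ge v$ and $\mathbb E\Delta\ell=O(\langle x\rangle^{-2})$. For $u\ge3$ the second derivative of $|x|^u$ is convex, so the symmetry of $Z$ gives

$$\mathbb E|x+Z|^u\ge|x|^u+\tfrac12\sigma^2u(u-1)|x|^{u-2}.$$

This proves Eq. 6.5 when $|x|\ge e$. When $|x|<e$, we have $\Delta\ell\ge0$ and $\mathbb P(\Delta\ell\ge1)\ge\eta$. The left side is then at least $M\eta(e^u-1)$, which suffices.

The second inequality is

$$2w\ell-(z^+)^2\le w^2+2w(\ln w-b)+C\ln R\qquad(0\le w\le R,\ x\in\mathbb R),\tag{6.6}$$

with $0\ln0:=0$. Put $d:=z^+-w$. Since $\ell\le z^++\ln\ell-b$, the left side is at most $w^2-d^2+2w(\ln\ell-b)$. Moreover,

$$w\ln\ell-w\ln w\le\ell-w\le d+\ln\ell-b\le2|d|+C\ln R,$$

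where the last step uses $\ell/2\le\ell-\ln\ell\le R+|d|+|b|$. Since $4|d|-d^2\le4$, Eq. 6.6 follows.

Now let $\nu:=\pi/(2T)$, $w(s):=R\cos\nu s$ and $u(s):=\kappa R\sin\nu s$, so that $u'=2kw$. Define $B$ by $B(0)=0$ and

$$B'=kw^2+2kw(\ln w-b)-\mu u^2+\mu u+C\ln R.$$

By Eqs. 6.5 and 6.6, for a large enough $C$ the function $\varphi(s,x):=e^{u(s)\ell(x)-B(s)}$ satisfies $\varphi'\le\psi\varphi+\lambda\mathbb E\Delta\varphi$. As $\varphi(0,\cdot)=1$, Lemma 3.2(b) gives $U\ge\varphi$.

To compute $B(T)$, note that

$$\int_0^T(kw^2-\mu u^2)ds=0,\qquad\int_0^T\mu u\,ds=\frac R2,\qquad\int_0^{\pi/2}\cos v\,\ln\cos v\,dv=\ln2-1.$$

Hence $B(T)=\kappa R(\ln R+\ln2-1-b)+R/2+O(\ln R)$, and so

$$\kappa R\ln(D\rho)-B(T)=\kappa R(\ln D+\gamma+b-b_*)+O(\ln R).$$

Also $B'\ge-kR^2-C$ and $u(T-t)\ge\kappa R(1-\nu t)$. For $y\ge D\rho$ it follows that

$$\ln\varphi(T-t,y)\ge\kappa R\ln(D\rho)-B(T)-\big(kR^2+CR\ln R\big)t.$$

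This proves the lemma. □

**Lemma 6.3** *Fix $x$ and $D>0$, and let $\tau$ be the first time at which $x_t\ge Dr$. Then*

$$\liminf_{r\to\infty}\frac1r\ln\mathbb E_xe^{-Mr^2\tau}\ge-\frac{\sqrt2}\sigma\int_0^Dj(\xi)d\xi.$$

*Proof* The jump chain $X_n$ is a Gaussian random walk. Conditioning on it gives, for every $n$,

$$\mathbb E_xe^{-Mr^2\tau}\ge\mathbb E_x\Big[\prod_{l<n}\Big(1+\frac{r^2}{1+X_l^2}\Big)^{-1};X_n\ge Dr\Big].\tag{6.7}$$

Each factor is at least $(1+r^2)^{-1}$. It is at least $e^{-j(\xi)^2}$ when $X_l\ge\xi r>0$. Fix an integer $m$, put $u:=D/m$, and restrict the walk on $m$ consecutive blocks of steps.

Block $0$ has $n_0:=\lceil ur\rceil$ steps. Require that $X_1\ge1$ and that each later step in the block is at least 1. Then $X_l\ge l$ for $1\le l\le n_0$. The probability of this event, multiplied by the lower bound for its factors, is at least

$$\exp\Big\{-r\Big(Cu+\int_0^uj^2\Big)-O(\ln r)\Big\},$$

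where $C$ does not depend on $m$.

For $1\le i<m$, put $v_i:=\sqrt2\sigma j(iu)$, and give block $i$ exactly $n_i:=\lceil ur/v_i\rceil$ steps. Require that their sum is at least $n_iv_i$ and that all their partial sums are nonnegative. A sequence with nonnegative sum has a cyclic shift with nonnegative partial sums: start just after a minimal partial sum (cf. Spitzer 1956). So this event has probability at least

$$n_i^{-1}\mathbb P(Z\ge\sqrt{n_i}\,v_i)=e^{-n_ij(iu)^2-O(\ln r)}.$$

On all these events, the walk is at least $iur$ throughout block $i$ and ends that block at or above $(i+1)ur$. Each factor in the block is thus at least $e^{-j(iu)^2}$. Block $i$ therefore contributes at least $\exp\{-\frac{\sqrt2}\sigma ruj(iu)-O(\ln r)\}$ to Eq. 6.7.

The blocks are independent, and $\sum_{i=1}^{m-1}uj(iu)\le\int_0^Dj$. Let $r\to\infty$ and then $m\to\infty$. □

*Proof of Theorem 6.1(b)* Take $r:=(1+\varepsilon)\rho$, so that $Mr^2=(1+\varepsilon)^2kR^2$, and let $\tau$ be as in Lemma 6.3. Since $\psi\ge0$, the strong Markov property and Lemma 6.2 give

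$$U(T,x)\ge\mathbb E_x[U(T-\tau,x_\tau);\tau\le T]\ge e^{\kappa R(\ln D+\gamma+b-b_*)-C\ln R}\big(\mathbb E_xe^{-Mr^2\tau}-e^{-Mr^2T}\big).$$

By Lemma 6.3, the subtracted term is negligible, and

$$\ln U(T,x)\ge\kappa R\Big(b-b_*+\ln D+\gamma-(1+\varepsilon)\int_0^Dj\Big)-o(R).$$

Since $b>b_*$, the bracket is positive if we first take $D$ large and then $\varepsilon$ small. Letting $R\to\infty$ gives $U(T,x)=\infty$. □

*Remark 6.1* Let $\lambda=M(1+x^2)$, and suppose that $\inf_ac(x,a)/\ell(x)\to\infty$ as $|x|\to\infty$. Then Assumption 3.1 of Guo and Zhang (2019) fails for every $V_0$ and every horizon. Indeed, its cost bound would force $V_0\ge\eta_u\langle x\rangle^u$ for every $u$. Its drift condition would give $\mathbb E_xV_0(x_t)=O(e^{\rho_0t})$ for a fixed $\rho_0$. But Eq. 6.5 and Lemma 3.2(b) with zero cost give $\mathbb E_x\langle x_t\rangle^u\ge e^{(\mu u(u-1)-C)t}$ for all $t$. This is a contradiction for large $u$.
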